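# Exact Annealing Conditions for the Proximal Distance Method of Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal distance method minimizes a loss $f(x)$ subject to $Dx\in S$ by taking majorization-minimization steps on $f(x)+\frac{\rho}{2}\operatorname{dist}(Dx,S)^2$ while $\rho$ tends to $\infty$. This paper determines how fast $\rho$ should grow on finite-dimensional convex problems in which $D$ has full column rank and a solution with a Lagrange multiplier exists.

Let $\rho_n$ be nondecreasing, let $i_n$ be the Nesterov counter at iteration $n$ (so $i_n=1$ without acceleration), and put $N_n=i_1+\cdots+i_n$. Suppose either that momentum is restarted at least whenever $\rho_n$ changes, or that it is never restarted and $n/\rho_n$ is monotone. We prove that the iterates converge to a solution on every such problem if and only if
$$\sum_n i_n/\rho_n=\infty\qquad\text{and}\qquad\inf_n\rho_n/\sqrt{N_n}>0 .$$
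The best worst-case order of the last-iterate error is $N_n^{-1/2}$, and it is attained exactly when $\rho_n$ has order $\sqrt{N_n}$. The optimal schedules therefore lie on the edge of the convergence region, where the classical square summability condition fails. If the multiplier assumption is dropped, no prescribed nondecreasing schedule works on all convex problems.

## 1. Introduction

The problem of minimizing a loss $f(x)$ subject to a fusion constraint $Dx\in S$ can be approximated by minimizing
$$h_\rho(x)=f(x)+\frac{\rho}{2}\operatorname{dist}(Dx,S)^2$$
for large $\rho$. Distance majorization replaces the distance to $S$ by the distance to the current projection (Chi et al., 2014). The resulting MM (majorization-minimization) scheme is the proximal distance algorithm of Keys et al. (2019), which Landeros et al. (2022) extend to general fusion matrices $D$.

Landeros et al. prove convergence for fixed $\rho$ and without acceleration. Their implementation increases $\rho$ and uses Nesterov momentum with restarts. They point out that an optimal annealing schedule is unknown. The difficulty is that $1/\rho$ is both the bias of the penalized solution and the step length of the algorithm. Fast annealing freezes the iterates, and slow annealing lets the bias accumulate.

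Existing theory controls the accumulated bias by summability. For alternating proximal steps, Passty (1979) proves ergodic convergence when the step lengths are square summable but not summable. Attouch et al. (2011) and Bertsekas (2011) obtain convergence of the iterates under related conditions. For a squared distance penalty and step length $1/\rho_n$, the hypothesis introduced by Attouch and Czarnecki (2010) becomes $\sum_n\rho_n^{-2}<\infty$. This excludes $\rho_n=\sqrt n$.

Accelerated methods show the same gap. Tran-Dinh et al. (2018) and Tran-Dinh (2019) obtain $O(1/n)$ bounds on the objective and constraint errors with linearly growing penalties. Wu and Bian (2023) obtain convergent iterates for accelerated smoothing at the cost of a logarithmic factor in the schedule and the rate. Boţ, Chenchene, Csetnek, and Hulett (2025) treat accelerated penalty schemes under summability or growth hypotheses.

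Outside convexity, Xu et al. (2026) prove convergence of a quadratic penalty method with $\rho_n$ of order $n^\gamma$, $2/3<\gamma<1$, under Kurdyka-Łojasiewicz and regularity assumptions. Tao (2026) gives counterexamples for a variable smoothing scheme. We know of no earlier necessary and sufficient condition on the schedule for general convex problems.

### 1.1 Framework

Our arguments apply to the more general problem
$$\text{minimize}\quad f(x)+\psi(Dx),$$
where $f$ and $\psi$ are closed proper convex functions on Euclidean spaces. The constraint $Dx\in S$ corresponds to the $0/\infty$ indicator $\psi$ of a closed convex set $S$. Let $\mathcal P_\rho=\operatorname{prox}_{\psi/\rho}$, which in that case is projection onto $S$. The penalized objective and its surrogate are
$$h_\rho(x)=f(x)+\min_y\Big\{\psi(y)+\frac\rho2\|Dx-y\|^2\Big\},$$
$$g_\rho(x\mid z)=f(x)+\psi[\mathcal P_\rho(Dz)]+\frac\rho2\|Dx-\mathcal P_\rho(Dz)\|^2 .$$

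Call a problem *admissible* if $D$ has full column rank and there are $x^*$ and $\lambda$ with $\lambda\in\partial\psi(Dx^*)$ and $-D^t\lambda\in\partial f(x^*)$. The rank condition can be arranged by appending an unconstrained identity block to $D$, which adds a proximal term to the surrogate.

Write $X$ for the solution set, $f^*$ for the optimal value, and $\ell>0$ for an upper bound on $\|\lambda\|$. Adding the two subgradient inequalities gives
$$f(x)+\psi(y)+\ell\|Dx-y\|\ \ge\ f^*\qquad\text{for all }x,y. \tag{1}$$
We do not assume that $f$ is smooth or semialgebraic, or that $X$ is bounded.

### 1.2 Contributions

The following results concern nondecreasing schedules. Items (a) through (c) assume admissible problems and one of the two momentum conventions described in the abstract.

**(a)** If $\inf_n\rho_n/\sqrt{N_n}>0$, the iterates are bounded and the last iterate has error $O(\rho_n/N_n)$ (Proposition 3.1).

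**(b)** The iterates converge to a solution on every problem exactly when this lower bound holds and $\sum_n i_n/\rho_n=\infty$ (Proposition 3.2). This is the main result.

**(c)** The schedules with the optimal worst-case order of error are exactly those with $\rho_n\asymp\sqrt{N_n}$ (Proposition 3.3). Algorithm 1 generates such a schedule under any restart test.

**(d)** Every unbounded schedule violating the lower bound produces nonconvergent iterates on an admissible problem with two variables, a continuously differentiable loss, and one linear constraint (Proposition 4.1). Without a multiplier, every prescribed schedule fails on some convex problem (Proposition 4.2).

## 2. Solution Algorithms

### 2.1 Proximal Distance Iteration

A *schedule* consists of penalties $0<\rho_1\le\rho_2\le\cdots$ and counters $i_n$ with $i_1=1$ and $i_n\in\{1,i_{n-1}+1\}$. The choice $i_n=1$ is a *restart*. Starting from $x_{-1}=x_0\in\operatorname{dom}f$, the iteration is
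$$\beta_n=\frac{\max\{i_n-2,0\}}{i_n+1},\qquad z_n=x_{n-1}+\beta_n(x_{n-1}-x_{n-2}),\qquad x_n=\operatorname*{argmin}_x g_{\rho_n}(x\mid z_n). \tag{2}$$
After a restart, the momentum coefficients are the usual $0,0,\frac14,\frac25,\ldots$. Define
$$N_n=\sum_{k\le n}i_k,\qquad T_n=\sum_{k\le n}\frac{i_k}{\rho_k}.$$

A schedule is *regular* if it satisfies one of the following conditions.

- **(R1)** $i_n=1$ whenever $\rho_n\ne\rho_{n-1}$.
- **(R2)** $i_n=n$ for all $n$, and $n/\rho_n$ is monotone.

Every unaccelerated schedule satisfies (R1). So does the double loop of Landeros et al. (2022, Algorithm 1), provided its threshold for starting acceleration exceeds 1. Condition (R1) places no restriction on additional restarts or on the sizes of the jumps in $\rho_n$.

With $y_n=\mathcal P_{\rho_n}(Dx_n)$, we measure error by
$$\phi_n=f(x_n)+\psi(y_n)-f^*,\qquad d_n=\|Dx_n-y_n\|.$$
For a set constraint, these are $f(x_n)-f^*$ and $\operatorname{dist}(Dx_n,S)$.

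### 2.2 Annealing by the Counter

The theory below suggests tying the penalty to $N_n$.

> **Algorithm 1.** Fix $r>1$, set $\rho_1=i_1=1$, and take step (2). For $n=2,3,\ldots$:
> 1. If $N_{n-1}\ge\rho_{n-1}^2$, set $\rho_n=r\sqrt{N_{n-1}}$ and $i_n=1$.
> 2. Otherwise set $\rho_n=\rho_{n-1}$, and choose $i_n\in\{1,i_{n-1}+1\}$ by any restart test.
> 3. Take step (2).

Every schedule has $N_n\le3N_{n-1}$ for $n\ge2$. Hence Algorithm 1 satisfies (R1) and
$$N_n/3\ \le\ \rho_n^2\ \le\ r^2N_n. \tag{3}$$

## 3. Convergence Analysis: Successful Schedules

Two conditions govern the iteration:
$$\textbf{(C1)}\quad T_n\to\infty,\qquad\qquad\textbf{(C2)}\quad\rho_n\ge\alpha\sqrt{N_n}\ \text{ for all }n\text{ and some }\alpha>0.$$
The second condition alone gives stability and an error bound. All proofs appear in Section 7.

**Proposition 3.1.** *Suppose the problem is admissible and the schedule is regular and satisfies (C2). Then the iterates are bounded, and*
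$$d_n\le\frac{C}{\sqrt{N_n}},\qquad|\phi_n|\le\frac{C\rho_n}{N_n}.$$
*The constant $C$ depends only on the schedule, on $\ell$, and on an upper bound for $\|D(x_0-x^*)\|$, where $x^*$ is any solution. Under (R1), the schedule enters only through $\alpha$.*

We can now state the main result.

**Proposition 3.2.** *For a regular schedule, the following are equivalent.*

1. *For every admissible problem and every starting point, the iterates (2) converge to a solution.*
2. *Conditions (C1) and (C2) hold.*

The schedule may be produced adaptively. Convergence holds whenever the realized schedule is regular and satisfies (C1) and (C2).

The proof of sufficiency rests on a homogeneity property of the quadratic penalty. The rescaled gap $\rho[h_\rho(x)-f^*]$ is jointly convex in $(\rho x,\rho)$. It also cannot increase when $\rho$ is multiplied by a factor exceeding 1 and $x$ is contracted toward a solution by the same factor. Past iterates therefore supply comparison points for later penalties. With a suitable average of past iterates, the bias telescopes and need not be summable.

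Several ingredients have precedents. Zamani and Glineur (2023) use comparison points built from past iterates for subgradient methods, and Tran-Dinh et al. (2018) exploit convexity in a smoothing parameter. Under (R2), we use a dissipative energy of the kind found in Chambolle and Dossal (2015). We then subtract the energies at two solutions, as Jang and Ryu (2025) and Boţ, Fadili, and Nguyen (2025) do for a fixed objective.

To compare prescribed schedules, let $\mathcal E_n$ be the supremum of $|\phi_n|+d_n$ over all admissible problems with $\ell=1$ and $\|D(x_0-x^*)\|\le1$ for some solution $x^*$.

**Proposition 3.3.** *No schedule has $\mathcal E_n=o(N_n^{-1/2})$. A regular schedule has $\mathcal E_n=O(N_n^{-1/2})$ if and only if $\rho_n\asymp\sqrt{N_n}$.*

These optimal schedules satisfy (C1), because $T_n\ge N_n/\rho_n$. Their iterates thus converge, although $\sum_n i_n/\rho_n^2=\infty$.

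## 4. Convergence Analysis: Failing Schedules

The necessity of (C1) and (C2) does not require regularity.

**Proposition 4.1.** *Suppose a prescribed schedule violates (C1) or (C2). Then the iterates fail to converge to a solution on some admissible problem in at most two variables, with $D=I$, a subspace $S$, and a Lipschitz, continuously differentiable loss.*

*If $\rho_n\to\infty$ and (C2) fails, the problem can be chosen so that $X$ is a compact segment and the iterates have no limit from any starting point.*

The construction is in the spirit of the oscillating regularization paths of Bolte and Pauwels (2022). Its loss has small tilts of alternating sign at successively smaller distances from $S$. A slow schedule follows each tilt long enough to move a fixed distance. When there is no multiplier, the tilts can be made much stronger.

**Proposition 4.2.** *For every prescribed schedule, there are a closed proper convex loss in at most two variables and a subspace $S$, with $D=I$, such that the constrained problem has a solution but the iterates from some starting point do not converge to one.*

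## 5. Examples

### 5.1 Power and Geometric Schedules

The table lists the exact conditions for convergence on all admissible problems. In its last two rows, $r>1$ and the penalty $r^t$ is held for $k_t$ iterations.

| Penalties | Momentum | Necessary and sufficient condition |
|---|---|---|
| $\rho_n=n^\gamma$ | none | $\frac12\le\gamma\le1$ |
| $\rho_n=n^\gamma$ | never restarted | $1\le\gamma\le2$ |
| geometric stages | none | $\sum_tk_t/r^t=\infty$ and $k_t=O(r^{2t})$ |
| geometric stages | restarted only between stages | $\sum_tk_t^2/r^t=\infty$ and $k_t=O(r^t)$ |

Thus geometric annealing can fail with too few inner iterations, and also with too many.

### 5.2 Algorithm 1

By (3), Algorithm 1 converges on every admissible problem under every restart test, with error $O(N_n^{-1/2})$. Since $N_n\ge n$, the error is always $O(n^{-1/2})$.

Suppose no optional restarts are taken. A stage ending at iteration $n$ then has length at most $\sqrt{2N_n}$, and each completed stage after the first multiplies $N_n$ by at least $r^2$. Hence $n=O(\sqrt{N_n})$, and the error is $O(1/n)$.

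### 5.3 Alternating Proximal Steps

For $D=I$, $i_n=1$, and $\epsilon_n=1/\rho_n$, iteration (2) is Passty's splitting method
$$x_n=\operatorname{prox}_{\epsilon_nf}[\operatorname{prox}_{\epsilon_n\psi}(x_{n-1})].$$
For nonincreasing step lengths, it converges to a minimizer on all admissible problems if and only if $\sum_n\epsilon_n=\infty$ and $\epsilon_n=O(n^{-1/2})$.

## 6. Discussion

For the convex problems considered here, the annealing question has a short answer: keep $\rho_n^2$ proportional to the running sum of the Nesterov counters. This rule gives both the optimal order of error and convergent iterates, and it adapts to restarts. The proportionality constant is unrestricted and may still benefit from tuning.

Sufficiency in Proposition 3.2 also holds for the steepest descent variant of Landeros et al. (2022), when the loss is a convex quadratic and momentum is not used. If $v=\nabla h_\rho(x)$, exact line search on the surrogate gives a step length $t\asymp1/\rho$ with $h_\rho(x-tv)\le h_\rho(x)-\frac t2\|v\|^2$. By convexity, inequality (6) below then holds in the Euclidean norm with $k=1$, $\tau=t$, and $\tilde x=x_1$. The convergence proof applies after decreasing its constant $c$ if necessary.

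The results have three limitations. First, they are worst-case statements. A particular problem may tolerate other schedules, and the oscillation in Proposition 4.1 uses multiple solutions. Second, they require convexity and so do not cover sparsity sets. Third, we do not know whether (C1) and (C2) suffice when momentum is carried across arbitrary changes in the penalty.

## 7. Proofs

### 7.1 Preliminaries

Write $|x|=\|Dx\|$, and let $\langle\cdot,\cdot\rangle$ be the associated inner product. Let $\delta(x)$ be the distance from $x$ to $X$ in this norm, and put $\Delta_n=x_n-x_{n-1}$. The functions
$$\phi(x,y)=f(x)+\psi(y)-f^*,\qquad d(x,y)=\|Dx-y\|$$
are jointly convex and vanish at $(x^*,Dx^*)$ for every $x^*\in X$. In particular, $h_\rho(x^*)\le f^*$. Define $H(x,0)=0$ and, for $\rho>0$,
$$H(x,\rho)=\rho[h_\rho(x)-f^*]=\min_y\Big\{\rho\phi(x,y)+\tfrac12[\rho\, d(x,y)]^2\Big\}.$$

**Lemma 7.1.** *An admissible problem has the following properties.*

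*(a) If $x^+$ minimizes $g_\rho(\cdot\mid z)$, then for every $u\in\operatorname{dom}f$,*
$$\frac2\rho[h_\rho(x^+)-h_\rho(u)]+|x^+-u|^2\le|z-u|^2. \tag{4}$$

*(b) $H\ge-\ell^2/2$.*

*(c) If $x^*\in X$, $\rho>0$, and $0\le\sigma\le\rho$, then $H\big(x^*+\frac\sigma\rho(w-x^*),\rho\big)\le H(w,\sigma)$.*

*(d) If $0<\gamma<1$, $\sigma'=(1-\gamma)\sigma+\gamma\rho$, and $\sigma'w'=(1-\gamma)\sigma w+\gamma\rho x$, then*
$$H(w',\sigma')\le(1-\gamma)H(w,\sigma)+\gamma H(x,\rho).$$

*(e) Given a bounded set and $\epsilon>0$, there is $\eta>0$ such that, for all large $\rho$, every $x$ in the set with $\delta(x)\ge\epsilon$ has $h_\rho(x)\ge f^*+\eta$.*

**Proof.** The Moreau envelope $\psi_\rho$ appearing in $h_\rho$ is convex, with gradient $\rho[y-\mathcal P_\rho(y)]$. Expanding the square gives
$$g_\rho(u\mid z)=f(u)+\psi_\rho(Dz)+\nabla\psi_\rho(Dz)^tD(u-z)+\tfrac\rho2|u-z|^2\le h_\rho(u)+\tfrac\rho2|u-z|^2.$$
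Strong convexity and majorization give $g_\rho(u\mid z)\ge h_\rho(x^+)+\frac\rho2|u-x^+|^2$. This proves (a). Part (b) follows from (1).

For (c) and (d), apply to the minimizing values of $y$ the same convex combination as is applied to the first arguments, pairing $x^*$ with $Dx^*$. Then use convexity of $\phi$, of $d$, and of the square.

If (e) fails, there are $u_j\to u\notin X$ and $r_j\to\infty$ with $\limsup_j h_{r_j}(u_j)\le f^*$. Since $h_\rho$ is lower semicontinuous and nondecreasing in $\rho$, we get $h_\rho(u)\le f^*$ for every $\rho$. Letting $\rho\to\infty$ gives $u\in X$, a contradiction. ∎

A *run* is a block of iterations with a common penalty $\rho$ and counters $1,\ldots,k$. When discussing one run, we relabel its starting point as $x_0$ and its iterates as $x_1,\ldots,x_k$. Put $t_j=(j+1)/2$, $v_0=x_0$, and $v_j=x_{j-1}+t_j\Delta_j$.

**Lemma 7.2.** *For $u\in\operatorname{dom}f$, let $e_j=[h_\rho(x_j)-h_\rho(u)]/\rho$. Along a run,*
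$$|v_j-u|^2+2t_j^2e_j+\frac12\sum_{l=1}^{j-1}e_l\le|x_0-u|^2. \tag{5}$$
*Moreover, there are a convex combination $\tilde x$ of $x_1,\ldots,x_k$ and a number $\tau\in\big[\frac{k(k+1)}{8\rho},\frac{k(k+1)}{2\rho}\big]$, both independent of $u$, such that*
$$|x_k-u|^2+\frac16|\tilde x-x_k|^2+2\tau[h_\rho(\tilde x)-h_\rho(u)]\le|x_0-u|^2. \tag{6}$$

**Proof.** Following Beck and Teboulle (2009), apply (4) at the point $(1-t_j^{-1})x_{j-1}+t_j^{-1}u$ and multiply by $t_j^2$. Convexity gives
$$2t_j^2e_j+|v_j-u|^2\le2t_j(t_j-1)e_{j-1}+|v_{j-1}-u|^2.$$
Since $t_1=1$ and $t_j(t_j-1)=t_{j-1}^2-\frac14$, summation proves (5).

The identity $(j+1)x_j=(j-1)x_{j-1}+2v_j$ gives
$$x_l=\sum_{j\le l}\frac{2j}{l(l+1)}v_j.$$
Let $\omega_j=2j/[k(k+1)]$ and $V=\sum_j\omega_j|v_j-x_k|^2$. Averaging (5) with the weights $\omega_j$ yields
$$|x_k-u|^2+V+2\sum_l\theta_le_l\le|x_0-u|^2,\qquad\theta_l=\omega_lt_l^2+\frac14\sum_{j>l}\omega_j.$$
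The total weight is $\Theta=\sum_l\theta_l=(k^2+5k+2)/8$, which lies between $k(k+1)/8$ and $k(k+1)/2$.

Set $\tau=\Theta/\rho$ and $\tilde x=\sum_l\theta_lx_l/\Theta$. Jensen's inequality gives $|x_l-x_k|^2\le\frac{k(k+1)}{l(l+1)}V$, and therefore
$$|\tilde x-x_k|^2\le8V\sum_l\frac{\theta_l}{l(l+1)}\le8V\Big(\frac12+\frac14\Big)=6V.$$
Applying Jensen's inequality to $h_\rho$ completes the proof. ∎

**Lemma 7.3.** *For any schedule, suppose scalars $a_n$ satisfy*
$$a_n-a_{n-1}=\beta_n(a_{n-1}-a_{n-2})+\pi_n/\rho_n.$$

*(a) We have $|a_n-a_0|\le T_n\max_{j\le n}|\pi_j|$.*

*(b) Suppose $m\ge1$, $|a_m-a_{m-1}|\le1$, and $\pi_j\ge\pi$ for $m<j\le n$, where $0<\pi\le1$. Then*
$$a_n-a_m\ge\pi T_n/4-m(1+T_m).$$

**Proof.** A product of momentum coefficients vanishes if it includes a restart. Also,
$$\prod_{j=i+1}^k\frac{j-2}{j+1}=\frac{(i-1)i(i+1)}{(k-1)k(k+1)}.$$
Summing over $k>i$ shows that
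$$\sum_{n>m}\beta_{m+1}\cdots\beta_n\le\frac{i_m-1}2. \tag{7}$$
Thus the impulse $\pi_m/\rho_m$ contributes at most $i_m|\pi_m|/\rho_m$ to the displacement. This proves (a).

For (b), set $q_j=a_j-a_{j-1}-\pi i_j/(4\rho_j)$. Because $\beta_ji_{j-1}+4\ge i_j$ and $\rho_{j-1}\le\rho_j$, we have $q_j\ge\beta_jq_{j-1}$ for $m<j\le n$. Since $q_m\ge-(1+T_m)$, inequality (7) gives
$$a_n-a_m\ge\frac\pi4(T_n-T_m)-\frac{m-1}2(1+T_m),$$
which implies the claim. ∎

### 7.2 Proposition 3.1

**Proof.** Since $\sum_{k\le n}i_k/\sqrt{N_k}\le2\sqrt{N_n}$, condition (C2) implies
$$T_n\le2\rho_n/\alpha^2. \tag{8}$$
It also implies $\rho_n\to\infty$. Fix $x^*\in X$.

**Case (R1): boundedness.** The restarts divide the iterations into infinitely many finite runs. Let run $m$ have penalty $\rho^{(m)}$ and endpoint $x^{(m)}$, with $x^{(0)}=x_0$. Let $\tilde x^{(m)}$ and $\tau_m$ be supplied by Lemma 7.2. Set
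$$c=\alpha^2/16,\qquad\sigma_m=c\sum_{j\le m}\tau_j,\qquad\gamma_m=\frac{\sigma_m-\sigma_{m-1}}{\rho^{(m)}-\sigma_{m-1}},\qquad\kappa_m=\frac{\sigma_m}{\rho^{(m)}-\sigma_m},$$
with $\sigma_0=\kappa_0=0$. By (8), $\sigma_m\le\rho^{(m)}/8$, so $0<\gamma_m\le1/8$. Note that
$$\sigma_m=(1-\gamma_m)\sigma_{m-1}+\gamma_m\rho^{(m)}.$$
Starting from $w_0=x_0$, define averages $w_m$ by
$$\sigma_mw_m=(1-\gamma_m)\sigma_{m-1}w_{m-1}+\gamma_m\rho^{(m)}\tilde x^{(m)}.$$
Our Lyapunov function is
$$L_m(x^*)=|x^{(m)}-x^*|^2+\kappa_m|x^{(m)}-w_m|^2+\frac2cH(w_m,\sigma_m).$$
Only its first term depends on $x^*$. We claim that
$$L_m(x^*)+\frac1{42}|\tilde x^{(m)}-x^{(m)}|^2\le L_{m-1}(x^*). \tag{9}$$

Abbreviate $\rho=\rho^{(m)}$, $\gamma=\gamma_m$, and $s=\sigma_{m-1}/\rho$. Take $u=x^*+s(w_{m-1}-x^*)$ in (6). Lemma 7.1(c) gives $H(u,\rho)\le H(w_{m-1},\sigma_{m-1})$. For every $x$,
$$\frac{|x-u|^2}{1-s}=|x-x^*|^2+\frac{s}{1-s}|x-w_{m-1}|^2-s|w_{m-1}-x^*|^2.$$
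Furthermore, $\tau_m/[\rho(1-s)]=\gamma/c$, and $s/(1-s)\le\kappa_{m-1}$ because the penalties are nondecreasing. Dividing (6) by $1-s$ therefore gives
$$\begin{aligned}
&|x^{(m)}-x^*|^2+\frac{s}{1-s}|x^{(m)}-w_{m-1}|^2+\frac{|\tilde x^{(m)}-x^{(m)}|^2}{6(1-s)}\\
&\qquad+\frac{2\gamma}c\big[H(\tilde x^{(m)},\rho)-H(w_{m-1},\sigma_{m-1})\big]\\
&\le|x^{(m-1)}-x^*|^2+\kappa_{m-1}|x^{(m-1)}-w_{m-1}|^2.
\end{aligned}$$
By Lemma 7.1(d), the term on the second line is at least $\frac2c[H(w_m,\sigma_m)-H(w_{m-1},\sigma_{m-1})]$.

Since $\rho-\sigma_m=(1-\gamma)(1-s)\rho$, convexity of the squared norm gives
$$\kappa_m|x^{(m)}-w_m|^2\le\frac s{1-s}|x^{(m)}-w_{m-1}|^2+\frac{\gamma}{1-\gamma}\,\frac{|\tilde x^{(m)}-x^{(m)}|^2}{1-s}.$$
Now $\gamma/(1-\gamma)\le1/7$, and (9) follows.

Lemma 7.1(b) and (9) bound the endpoints of the runs. Stopping at an arbitrary iteration only shortens the last run, so the same argument gives, for every $n$,
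$$|x_n-x^*|^2\le R^2:=|x_0-x^*|^2+\ell^2/c.$$

**Case (R1): error bound.** Define
$$G(x,\rho)=\frac{H(x,\rho)+\ell^2/2}{\rho^2}=\min_y\Big\{\frac{\phi+\ell d}\rho+\frac12\Big(d-\frac\ell\rho\Big)^2\Big\},\qquad Z=\sqrt{2G}+\frac\ell\rho.$$
For fixed $x$ and $y$, raising $\rho$ does not increase the nonnegative term $(\phi+\ell d)/\rho$, and it changes $d-\ell/\rho$ by exactly the decrease in $\ell/\rho$. The triangle inequality in the plane shows that $Z(x,\rho)$ is nonincreasing in $\rho$. We also have
$$d_n\le Z(x_n,\rho_n),\qquad-\ell d_n\le\phi_n\le\tfrac12\rho_nZ(x_n,\rho_n)^2. \tag{10}$$

Consider one run of length $k$, possibly shortened, and write $G_j$ and $Z_j$ for the values along it. Apply (4) with $u=x_{j-1}$ and sum over $j$. Since $1-\beta_{j+1}^2\ge1/j$,
$$2(G_0-G_k)\ge|\Delta_k|^2+\sum_{j<k}\frac{|\Delta_j|^2}j.$$
We have $v_k-x_0=\sum_{j<k}\Delta_j+t_k\Delta_k$ and $\sum_{j<k}j+t_k^2\le k^2$. The Cauchy-Schwarz inequality then gives
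$$|v_k-x_0|^2\le2k^2(G_0-G_k). \tag{11}$$

If $G_k<2\ell^2/\rho^2$, then $Z_k^{-2}\ge\rho^2/(9\ell^2)$.

Otherwise, take $u=x^*$ in (5) and use $e_l\ge G_l-\ell^2/(2\rho^2)$ and $G_l\ge0$. This gives
$$\frac{k^2G_k}4\le2t_k^2\Big(G_k-\frac{\ell^2}{\rho^2}\Big)\le|x_0-x^*|^2-|v_k-x^*|^2\le\min\{R^2,\,2R|v_k-x_0|\}.$$
Put $\vartheta=k^2G_k/(128R^2)$. The last display and (11) imply $\vartheta\le1/32$ and $G_0\ge(1+\vartheta)G_k$. Since $Z_k\le\frac32\sqrt{2G_k}$, we get $Z_0\ge(1+2\vartheta/9)Z_k$, and so
$$Z_k^{-2}-Z_0^{-2}\ge\frac{2\vartheta}{9Z_k^2}\ge\frac{k^2}{2592R^2}.$$

The run increases $N_n$ by $k(k+1)/2\le k^2$, and raising the penalty between runs cannot decrease $Z^{-2}$. Induction over the runs and (C2) give
$$Z(x_n,\rho_n)^{-2}\ge N_n\min\Big\{\frac{\alpha^2}{9\ell^2},\frac1{2592R^2}\Big\}.$$
The asserted bounds follow from (10) and (C2).

**Case (R2).** Here $n/\rho_n$ is bounded and monotone. Hence $B_n=(n+1)/\rho_n$ is bounded and satisfies
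$$\sum_n(B_n/B_{n-1}-1)_+<\infty,\qquad\sum_n|B_n-B_{n-1}|<\infty. \tag{12}$$
Define the nonnegative quantities
$$Q_n=|x_n+n\Delta_n-x^*|^2+|x_{n-1}-x^*|^2,$$
$$\begin{aligned}J_n(B)&=2B(n+1)(\phi_n+\ell d_n)+[(n+1)d_n-\ell B]^2\\&=2B(n+1)\phi_n+(n+1)^2d_n^2+\ell^2B^2.\end{aligned}$$

For $n\ge2$, take $u=(nx_{n-1}+x^*)/(n+1)$. Pairing $u$ with $(ny_{n-1}+Dx^*)/(n+1)$ shows that
$$h_{\rho_n}(u)-f^*\le\frac n{n+1}\phi_{n-1}+\frac{\rho_n}2\Big(\frac n{n+1}\Big)^2d_{n-1}^2.$$
We have $(n+1)(x_n-u)=x_n+n\Delta_n-x^*$. Direct expansion also gives
$$\begin{aligned}(n+1)^2|z_n-u|^2&=|x_{n-1}+(n-2)\Delta_{n-1}-x^*|^2\\&=Q_{n-1}-|x_{n-1}-x^*|^2-2(n-1)|\Delta_{n-1}|^2.\end{aligned}$$
Multiplying (4) by $(n+1)^2$ therefore yields
$$Q_n+J_n(B_n)+2(n-1)|\Delta_{n-1}|^2\le Q_{n-1}+J_{n-1}(B_n).$$

Let $\eta_n=\ell|B_n-B_{n-1}|$ and $\zeta_n=(B_n/B_{n-1}-1)_++\eta_n+\eta_n^2$. The sequence $\zeta_n$ is summable by (12). The first formula for $J$ and the inequality $(s+\eta)^2\le(1+\eta)s^2+\eta+\eta^2$ give
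$$J_{n-1}(B_n)\le(1+\zeta_n)J_{n-1}(B_{n-1})+\zeta_n.$$
Thus $E_n(x^*)=Q_n+J_n(B_n)$ satisfies
$$E_n(x^*)+2(n-1)|\Delta_{n-1}|^2\le(1+\zeta_n)E_{n-1}(x^*)+\zeta_n. \tag{13}$$

It follows that $E_n(x^*)$ converges and $\sum_nn|\Delta_n|^2<\infty$. Inequality (4) at $n=1$ with $u=x^*$, together with Lemma 7.1(b), bounds $E_1(x^*)$ in terms of $|x_0-x^*|$, $\ell$, and $\rho_1$.

The resulting bound on $E_n(x^*)$ bounds $x_n$, $n|\Delta_n|$, $(n+1)d_n$, and $(n+1)^2(\phi_n+\ell d_n)/\rho_n$. Since $N_n=n(n+1)/2$, these bounds and (C2) prove the proposition. ∎

### 7.3 Proposition 3.2

**Proof.** Necessity is Proposition 4.1. Assume (C1) and (C2), and retain the notation of Section 7.2.

**Case (R1).** By (9) and Lemma 7.1(b), $L_m(x^*)$ converges for every $x^*\in X$, and $|\tilde x^{(m)}-x^{(m)}|\to0$. Condition (C1) gives $\sum_m\tau_m=\infty$.

We first show that $\delta(x^{(m)})\to0$ by a standard trapping argument; compare Cabot (2005). Fix $\epsilon>0$. By Lemma 7.1(e), there is $\eta>0$ such that, for all large $m$, the inequality $\delta(x^{(m)})\ge\epsilon$ implies $h_{\rho^{(m)}}(\tilde x^{(m)})\ge f^*+\eta$. In that event, apply (6) with $u$ the solution nearest to $x^{(m-1)}$ to obtain
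$$\delta(x^{(m)})^2\le\delta(x^{(m-1)})^2-2\eta\tau_m.$$
This cannot hold for all large $m$. It also prevents the distance from returning to $[\epsilon,\infty)$ once it has left. Hence $\delta(x^{(m)})\to0$.

Let $x^*$ and $x^{**}$ be cluster points of $x^{(m)}$. Both are solutions, so
$$|x^{(m)}-x^*|^2-|x^{(m)}-x^{**}|^2=L_m(x^*)-L_m(x^{**})$$
converges. Its limits along the two subsequences are $-|x^*-x^{**}|^2$ and $|x^*-x^{**}|^2$. Thus $x^*=x^{**}$, and the endpoints converge to $x^*$.

It remains to treat the iterates inside the runs. Given $\eta>0$, choose $w$ and $\sigma>0$ such that $H(w,\sigma)$ is within $\eta$ of the finite infimum of $H$ over all points and positive penalties. For large $m$, set
$$u_m=x^*+\frac{\sigma}{\rho^{(m)}}(w-x^*).$$
Then $u_m\to x^*$. By Lemma 7.1(c), $H(u_m,\rho^{(m)})$ is also within $\eta$ of the infimum. If $x_n$ lies in run $m$, apply (6) to the run shortened at $n$. With (8), this gives
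$$|x_n-u_m|^2\le|x^{(m-1)}-u_m|^2+4\eta/\alpha^2.$$
Therefore $\limsup_n|x_n-x^*|^2\le4\eta/\alpha^2$. Since $\eta$ is arbitrary, $x_n\to x^*$.

**Case (R2).** Again we first show that $\delta(x_n)\to0$. By (12), $B_n$ converges. If its limit is positive, Proposition 3.1 gives $h_{\rho_n}(x_n)\to f^*$, and Lemma 7.1(e) applies.

Suppose instead that $B_n\to0$. Then $n/\rho_n$, and hence $B_n$, is nonincreasing. Put
$$U_n=J_n(B_n)-\ell^2B_n^2=2(n+1)B_n[h_{\rho_n}(x_n)-f^*].$$
Fix a solution $x^*$, and let $r_n=|x_n-x^*|^2$ and $K_n=(n+1)(r_n-r_{n-1})+2r_{n-1}$. The sequence $K_n$ is bounded because $x_n$ and $n|\Delta_n|$ are bounded. We have
$$|z_n-x^*|^2=r_{n-1}+\beta_n(r_{n-1}-r_{n-2})+\beta_n(1+\beta_n)|\Delta_{n-1}|^2.$$
Thus (4) with $u=x^*$ gives, for $n\ge2$,
$$\frac{U_n}{n+1}\le K_{n-1}-K_n+2(n-1)|\Delta_{n-1}|^2.$$
Consequently, with $W_n=U_n+n^2|\Delta_n|^2$, the partial sums of $W_n/(n+1)$ are bounded above.

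The infimum $E_n^*=\inf_{x^*\in X}E_n(x^*)$ also satisfies (13), so it converges. Suppose its limit $\eta$ is positive. Evaluating $E_n$ at the solution nearest to $x_n$ gives
$$E_n^*\le4(W_n+\ell^2B_n^2)+4\delta(x_n)^2.$$
For each large $n$, either $W_n\ge\eta/10$ or $\delta(x_n)^2\ge\eta/10$. In the second event, Lemma 7.1(e) gives $W_n\ge\eta'(n+1)B_n$ for a fixed $\eta'>0$. Hence
$$\sum_n\min\Big\{\frac1{n+1},B_n\Big\}<\infty.$$
The terms are nonincreasing, so they are $o(1/n)$ and eventually equal $B_n$. This contradicts (C1). Thus $E_n^*\to0$, and $\delta(x_{n-1})^2\le E_n^*$ proves the claim.

Finally, let $x^*$ and $x^{**}$ be cluster points of $x_n$, and put $s_n=\langle x_n,x^*-x^{**}\rangle$. Both points are solutions. Convergence of $E_n(x^*)-E_n(x^{**})$ means that
$$q_n=(n+1)s_n-(n-1)s_{n-1}$$
converges. Since $n(n+1)s_n=\sum_{k\le n}kq_k$, the sequence $s_n$ converges too. Comparing its limits along the two subsequences gives $x^*=x^{**}$. ∎

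### 7.4 Proposition 3.3

**Proof.** Consider two problems on the real line with $D=1$. For $f(x)=-x$, $S=\{0\}$, and $x_0=0$, the iterates are $x_n=1/\rho_n$. For a fixed $n$, take instead $f(x)=|x|/(2T_n)$, $S=\mathbb R$, and $x_0=1$. Lemma 7.3(a) gives $x_n\ge1/2$. Therefore
$$\mathcal E_n\ge\max\Big\{\frac1{\rho_n},\frac1{4T_n}\Big\}. \tag{14}$$
If $\mathcal E_n=o(N_n^{-1/2})$, the first bound in (14) forces $T_n=o(\sqrt{N_n})$. This contradicts the second.

Now suppose $\mathcal E_n=O(N_n^{-1/2})$. By (14), there is $C\ge1$ with
$$\rho_n\ge\sqrt{N_n}/C,\qquad\sqrt{N_n}/C\le T_n\le2C\sqrt{N_n}.$$
Let $n'$ be the first index with $N_{n'}\ge9C^4N_n$. Then $N_{n'}\le27C^4N_n$, and
$$C\sqrt{N_n}\le T_{n'}-T_n\le27C^4N_n/\rho_n.$$
Hence $\rho_n\asymp\sqrt{N_n}$. The converse follows from Proposition 3.1. ∎

### 7.5 Proposition 4.1

**Proof.** If $T_n$ is bounded, take $f(x)=\sqrt{1+x^2}$, $S=\mathbb R$, and $x_0=1+\sup_nT_n$. Lemma 7.3(a) gives $x_n\ge1$, while the solution is 0. If $\rho_n$ is bounded, take $f(x)=-x$ and $S=\{0\}$. Then $x_n=1/\rho_n$ does not tend to 0.

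It remains to treat the case in which $\rho_n\to\infty$ and (C2) fails. Here $T_n/\rho_n\ge N_n/\rho_n^2$ is unbounded. Starting from $\xi_0=1$ and $n_0=0$, choose successively $m_k>n_{k-1}$, $n_k>m_k$, and $\xi_k$ so that
$$\frac1{\rho_{m_k}}\le\xi_{k-1},\qquad2^{-k-7}\frac{T_{n_k}}{\rho_{n_k}}\ge1+m_k(1+T_{m_k}),\qquad\xi_k=\frac1{8\rho_{n_k}}.$$
In particular, $\xi_k\le\xi_{k-1}/8$.

Let $\chi(t)=\int_0^t\min\{\max\{s,0\},1\}\,ds$. On the plane, take $S=\{(a,b):b=0\}$ and
$$f(a,b)=-b+\sum_{k\ge1}2^{-k-1}\xi_k\,\chi\Big(\frac b{\xi_k}-2-(-1)^ka\Big).$$
The series of gradients converges uniformly, so $f$ is convex, Lipschitz, and continuously differentiable. The solution set is $[-2,2]\times\{0\}$, and $\lambda=(0,1)$ is a multiplier.

Write $x_n=(a_n,b_n)$. Stationarity of the surrogate in $b$ gives $\frac1{2\rho_n}\le b_n\le\frac1{\rho_n}$. Stationarity in $a$ gives the recursion of Lemma 7.3 with
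$$\pi_n=\sum_{j\ge1}(-1)^j2^{-j-1}\xi_j\,\chi'\Big(\frac{b_n}{\xi_j}-2-(-1)^ja_n\Big).$$

Suppose $a_n$ converges, and choose $s\in\{-1,1\}$ with $s\lim_na_n\le0$. For large $n$, we have $sa_n\le1$ and $|a_n-a_{n-1}|\le1$. Take a large $k$ with $(-1)^k=s$. For $m_k<n\le n_k$, we have $4\xi_k\le b_n\le\xi_{k-1}$. The contributions to $s\pi_n$ are as follows.

- Term $k$ contributes $2^{-k-1}\xi_k$, because the argument of $\chi'$ is at least 1.
- Terms $j<k$ with $(-1)^j=-s$ vanish, because their arguments are at most 0. The other terms with $j<k$ are nonnegative.
- Terms $j>k$ have total magnitude at most $2^{-k-1}\xi_k/15$.

Hence $s\pi_n\ge2^{-k-2}\xi_k$. Lemma 7.3(b), applied to $sa_n$, gives $s(a_{n_k}-a_{m_k})\ge1$. This holds for arbitrarily large $k$ and contradicts convergence. ∎

### 7.6 Proposition 4.2

**Proof.** By the first paragraph of Section 7.5, we may assume that $\rho_n\to\infty$ and $T_n\to\infty$. Set $\xi_1=1$ and $n_1=0$. For $k\ge2$, choose successively $m_k>n_{k-1}$, $n_k>m_k$, and $\xi_k$ so that
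$$\rho_{m_k}\xi_{k-1}>\sum_{j<k}\frac{4^{-j}}{\xi_j},\qquad\frac{4^{-k}T_{n_k}}8\ge1+m_k(1+T_{m_k}),\qquad\xi_k=\min\Big\{\frac{\xi_{k-1}}4,\frac1{16\rho_{n_k}}\Big\}.$$
Take $S=\{(a,b):b=0\}$. Define
$$f(a,b)=-\sum_{k\ge1}4^{-k}\min\Big\{\frac b{\xi_k},\,2+(-1)^ka\Big\}$$
for $|a|\le1$ and $b\ge0$, and set $f=\infty$ elsewhere. The series converges uniformly on this domain, so $f$ is closed and convex. The solution set is $[-1,1]\times\{0\}$.

The surrogate decreases as $b$ increases from 0, so $b_n>0$ for $n\ge1$. Near such a point, all but finitely many terms of $f$ are affine. The optimality conditions therefore give the recursion of Lemma 7.3, with
$$\rho_nb_n=\sum_j\theta_j\frac{4^{-j}}{\xi_j},\qquad\pi_n=\sum_j(1-\theta_j)(-4)^{-j}-\nu_n.$$
Here $\nu_n$ is normal to $[-1,1]$ at $a_n$. The numbers $\theta_j\in[0,1]$ satisfy $\theta_j=1$ if $b_n<\xi_j$ and $\theta_j=0$ if $b_n>3\xi_j$.

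Let $m_k<n\le n_k$. If $b_n\ge\xi_{k-1}$, then $\theta_j=0$ for all $j\ge k$, and the first equation contradicts the choice of $m_k$. Thus $b_n<\xi_{k-1}$ and $\theta_j=1$ for $j<k$. In particular, $b_n\ge1/(4\rho_n)>3\xi_k$, so $\theta_j=0$ for $j\ge k$. It follows that
$$\pi_n=\tfrac45(-4)^{-k}-\nu_n.$$

Suppose $a_n$ converges, and choose $s\in\{-1,1\}$ with $s\lim_na_n\le0$. Eventually $sa_n<1$, which implies $s\nu_n\le0$. For large $k$ with $(-1)^k=s$, we obtain $s\pi_n\ge4^{-k}/2$ for $m_k<n\le n_k$. Lemma 7.3(b) again gives $s(a_{n_k}-a_{m_k})\ge1$, a contradiction. ∎
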